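\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert_2}

\title{Convergence of Cyclic Steepest Descent for Quadratics with Clustered Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cyclic steepest descent, one exact line search supplies the stepsize for
$m\ge2$ consecutive iterations. If the Hessian of a quadratic has two distinct
eigenvalues, the method is known to converge doubly exponentially off an
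explicit cone, whatever the multiplicities. We ask what survives when the two
multiple eigenvalues split into clusters. Let each cluster have width at most
$\eps\le1/5$ times the smallest eigenvalue. In every dimension $n$, almost
every initial point then has root-convergence factor at most
$(2\sqrt\eps)^{\log(m-1/2)/\log n}$, however large the condition number
$\kappa$ is. For fixed $m$ and a Gaussian start, $O(\log^2(n\kappa/\tau))$
iterations reduce the error by a factor $\tau$ with high probability, although
some starts need order $\kappa\log(1/\tau)$ iterations. The proof shows that
slow orbits have too few possible histories to carry much volume. A power law
in the cluster width also holds for any $d<2m$ clusters. Finally, a fixed
start off the cone always reaches accuracy $\eps^{\beta-o(1)}$, where
$\beta=m(2m-1)/(2m-2)$, within $O(\log\log(1/\eps))$ iterations. It can then
fall back to the worst-case rate of steepest descent forever, and the exponent
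$\beta$ is sharp.
\end{abstract}

\section{Introduction}

Consider the minimization over $\R^n$ of
\[
 q(x)=\tfrac12x^{\trans}Ax-c^{\trans}x,\qquad A=A^{\trans}\succ0,
\]
by cyclic steepest descent (CSD), in which each exact line search fixes the
stepsize for the next $m$ updates. When $A$ has two distinct eigenvalues,
their multiplicities have no effect on the method, and convergence is
typically very fast. An arbitrarily small perturbation, however, splits these
eigenvalues into $n$ distinct ones. We ask whether CSD remains fast after such
a splitting.

CSD is one of the gradient methods with retards of Friedlander, Mart\'inez,
Molina, and Raydan~\cite{friedlander}, and it converges $R$-linearly on every
strictly convex quadratic~\cite{dai2003}. A simplified model of Dai and
Fletcher~\cite{daifletcher} predicts superlinear convergence when there are
fewer than $2m$ distinct eigenvalues. Shen, Li, and Dai~\cite{shen} treated
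two dimensions. Li and Wang~\cite{liwang} classified all orbits for two
distinct eigenvalues of arbitrary multiplicities. Let $\kappa$ be the
condition number. If the two eigenspace components of the initial gradient
have equal norm, each update multiplies the error norm by
\[
 \rho=\frac{\kappa-1}{\kappa+1}.
\]
Off this cone the method terminates or converges doubly exponentially.
Gu~\cite[Theorem~2.1]{gu} proved doubly exponential convergence from almost
every start whenever the number of distinct eigenvalues is less than $2m$.

These superlinear results do not apply to a generic perturbation in dimension
$n\ge2m$. Nor can a bound valid for all starts detect clustering, because every
nonscalar Hessian has orbits with rate $\rho$
\cite[Proposition~3.2]{liwangcounter}. We show that typical orbits do detect
it. For two narrow clusters, Theorem~\ref{thm:two} bounds the root factor of
almost every orbit by a power of the cluster width, uniformly in $\kappa$. It
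also gives an iteration count for Gaussian starts that is polylogarithmic in
$n$ and $\kappa$. Both statements hold already for $m=2$. To our knowledge,
they are the first bounds showing that unmodified CSD benefits from clustering
when the number of distinct eigenvalues exceeds $2m$.

The closest work in technique is that of Gu. He found that the cycle map has
constant Jacobian in logarithmic coordinates and one inverse branch in each
spectral gap, and he controlled nearly vanishing components by a thin-band
estimate~\cite[Lemmas~5.1, 6.1 and~7.1]{gu}. We use both ideas. His argument
needs the total number of branches to be smaller than the volume expansion
$2m-1$, which fails here. We count instead only the branches along which the
method makes little progress. Comparing such a count with volume expansion is
a standard device in smooth ergodic theory; see, for example,~\cite{young}.
Two further ingredients are needed for Theorem~\ref{thm:two}. A monotone
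potential removes $\kappa$ from the rate, and a covering argument makes the
volume estimate effective after polylogarithmically many cycles.

Section~\ref{sec:map} sets up the cycle map. Section~\ref{sec:two} proves the
two-cluster theorem, and Section~\ref{sec:several} treats $d<2m$ clusters.
Section~\ref{sec:sharp} finds the sharp accuracy down to which the fast
convergence in the classification of Li and Wang is guaranteed to survive a
splitting.

Methods that are given spectral information are well known to exploit
clusters. Oymak~\cite{oymak} and Kelner et al.~\cite{kelner} design schedules
of long and short steps for separated clusters, which may be much wider than
ours. Goujaud et al.~\cite{goujaud} tune a cyclic heavy-ball method to two
intervals of equal length. CSD is given no such information and uses no
momentum. For the related Barzilai--Borwein method, the worst-case root factor
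is $\rho$~\cite{yangyuan}, and superlinear convergence fails on open sets of
problems when $n\ge4$~\cite{lijianghong}.

\section{Cyclic Steepest Descent and the Cycle Map}
\label{sec:map}

Write $e_k=x_k-A^{-1}c$ for the error and $g_k=Ae_k$ for the gradient. The
root factor of an orbit is $R(x_0)=\limsup_k\norm{e_k}^{1/k}$. Fix an integer
$m\ge2$ and put $\nu=2m-1$. Cycle $t$ uses the stepsize $1/\mu_t$, so that
\begin{equation}\label{eq:csd}
 \mu_t=\frac{g_{mt}^{\trans}Ag_{mt}}{g_{mt}^{\trans}g_{mt}},\qquad
 g_{k+1}=(I-A/\mu_t)g_k\quad(mt\le k<mt+m).
\end{equation}
We assume that $A$ is not scalar. Rescaling $A$ does not change the gradient
recurrence, so we normalize its eigenvalues to
\[
 1=\lambda_1\le\dots\le\lambda_n=\kappa .
\]
Every multiplier $|1-\lambda_i/\mu_t|$ is at most $\kappa$, and
$\norm{e_k}\le\norm{g_k}\le\kappa\norm{e_k}$. With $G_t=\norm{g_{mt}}$ we
therefore have $R(x_0)=\limsup_t G_t^{1/(mt)}$.

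In an orthonormal eigenbasis, describe a gradient $g$ with nonzero coordinates
by $y_i=\log g_i^2$. Set $w_i=e^{y_i}/\sum_je^{y_j}$ and
$\mu(y)=\sum_iw_i\lambda_i$. One cycle is the map
\[
 F(y)_i=y_i+2m\log|1-\lambda_i/\mu(y)|,
\]
defined wherever $\mu(y)$ is not an eigenvalue. We write $y^t$ for the point
that describes $g_{mt}$. The next lemma is~\cite[Lemma~5.1]{gu} in slightly
different coordinates.

\begin{lemma}[Volume expansion]\label{lem:volume}
A preimage $y$ of $y'$ under $F$ is determined by $\mu=\mu(y)\in(1,\kappa)$,
which solves
\begin{equation}\label{eq:root}
 \sum_ie^{y'_i}(\lambda_i-\mu)^{-\nu}=0.
\end{equation}
An interval free of eigenvalues contains at most one solution, so there are
fewer than $n$ preimages. If $F^\ell$ is defined and at most $M$-to-one on a
measurable set $B$, then every measurable $\Phi\ge0$ satisfies
\begin{equation}\label{eq:volume}
 \int_B\Phi(F^\ell y)\,dy\le M\nu^{-\ell}\int_{\R^n}\Phi(y')\,dy'.
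\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Substituting $e^{y_i}=e^{y_i'}(1-\lambda_i/\mu)^{-2m}$ into
$\sum_ie^{y_i}(\lambda_i-\mu)=0$ gives \eqref{eq:root}. Since $\nu$ is odd,
the left side of \eqref{eq:root} is strictly increasing between its poles.
Next, $DF=I+2m\,uv^{\trans}$ with $u_i=(\mu-\lambda_i)^{-1}-\mu^{-1}$ and
$v_i=w_i(\lambda_i-\mu)$. Here $v^{\trans}u=-1$, so $\det DF=-\nu$. The
change-of-variables formula gives \eqref{eq:volume}.
\end{proof}

The function $\mu$ is analytic and nonconstant, so $F$ is defined almost
everywhere. By \eqref{eq:volume}, so are all its iterates. Until
Section~\ref{sec:sharp} we discard the null set of starts for which a gradient
coordinate ever vanishes.

Call the start \emph{Gaussian} if $g_0$ is a centered Gaussian vector whose
covariance is nonsingular and commutes with $A$. For example, $g_0$ or $e_0$
may be standard normal. In a common eigenbasis, $y^0_i=\bar y_i+\log\xi_i^2$,
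where $\bar y$ is deterministic and the $\xi_i$ are independent standard normal
variables. Thus $y^0$ has the positive density
\begin{equation}\label{eq:density}
 f(y)=\prod_i\varphi(y_i-\bar y_i)\le1,\qquad
 \varphi(s)=(2\pi)^{-1/2}\exp\bigl((s-e^s)/2\bigr).
\end{equation}
We need a version of Gu's thin-band argument whose constants do not depend on
the spacing of the eigenvalues.

\begin{lemma}[Confinement]\label{lem:confine}
Let the start be Gaussian, let $\ell\ge1$ and $D\ge\max\{2,\log\kappa\}$, and
put $N=nm\ell D$. Let $\mathcal B$ be the cube of side $N^5$ centered at
$\bar y$. With probability at least $1-e^{-N}$, either
$G_\ell<e^{-m\ell D}G_0$, or else $y^\ell\in\mathcal B$ and
\begin{equation}\label{eq:separated}
 |1-\lambda_i/\mu_t|\ge e^{-2N^3}\qquad(1\le i\le n,\ 0\le t<\ell).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
Note that $N\ge4n\ge8$ and $N\ge4m\ell$. Put $\eta=e^{-N^3}$, and let
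$\mathcal T$ be the set of $y$ such that, for some $i$,
\[
 \Bigl|\sum_je^{y_j}(\lambda_j-\lambda_i)\Bigr|
 \le\eta\max_je^{y_j}|\lambda_j-\lambda_i|.
\]
Fix $i$, the maximizing index $j$, and all coordinates other than $y_j$. The
inequality then confines $y_j$ to an interval of length
$\log\frac{1+\eta}{1-\eta}\le3\eta$. Hence $\mathcal T\cap\mathcal B$ has
volume at most $3\eta n^2N^{5n}$. By \eqref{eq:volume} and
\eqref{eq:density}, the density of $y^t$ is at most $n^t$. Also
$\Prob(|\log\xi_i^2|>s)\le2e^{-s/2}$. The conditions
\begin{equation}\label{eq:good}
 \|y^0-\bar y\|_\infty\le N^2,\qquad
 y^t\notin\mathcal T\cap\mathcal B\quad(0\le t<\ell)
\end{equation}
therefore fail with probability at most
\[
 2ne^{-N^2/2}+3\ell n^{\ell+2}N^{5n}\eta
 \le Ne^{-4N}+e^{N^2-N^3}\le e^{-N}.
\]

Assume \eqref{eq:good} and $G_\ell\ge e^{-m\ell D}G_0$. Each ratio
$G_{t+1}/G_t$ is at most $e^{mD}$, so each ratio with $t<\ell$ is at least
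$e^{-2m\ell D}\ge e^{-N}$. Suppose that $y^t\notin\mathcal T$, and let $w$ be
its weight vector. For every $i$,
\[
 \frac{G_{t+1}^2}{G_t^2}
 \le\kappa^{\nu}\sum_jw_j|\lambda_j-\mu_t|
 \le2\kappa^{\nu}\sum_jw_j|\lambda_j-\lambda_i|
 \le\frac{2n\kappa^{2m}}{\eta}\,|1-\lambda_i/\mu_t|.
\]
Thus $|1-\lambda_i/\mu_t|\ge e^{-N^3-4N}\ge e^{-2N^3}$, and consequently
$\|y^{t+1}-y^t\|_\infty\le4mN^3$. Since $N^2+4m\ell N^3\le N^5/2$, induction
keeps $y^0,\dots,y^\ell$ in $\mathcal B$ and proves \eqref{eq:separated}.
\end{proof}

\section{Convergence for Two Clusters}
\label{sec:two}

Throughout this section, the normalized spectrum satisfies
\begin{equation}\label{eq:clusters}
 \operatorname{spec}A\subset[1,1+\eps]\cup[\kappa-\eps,\kappa],
 \qquad \kappa\ge2,\quad 0<\eps\le\tfrac15 .
\end{equation}
Let $P$ and $Q$ be the spectral projectors of the lower and upper clusters.
Put
\[
 U_t=\norm{Pg_{mt}},\qquad V_t=\norm{Qg_{mt}},\qquad
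 \theta_t=V_t^2/G_t^2,\qquad \delta=\kappa-1-\eps\ge4\eps .
\]
Replacing each eigenvalue by an endpoint of its cluster gives
\begin{equation}\label{eq:mu}
 0\le\mu_t-1-\delta\theta_t\le\eps,\qquad
 0\le\kappa-\mu_t-\delta(1-\theta_t)\le\eps .
\end{equation}
Call cycle $t$ a \emph{lower hit} if $\mu_t\le1+2\eps$, and an \emph{upper
hit} if $\mu_t\ge\kappa-2\eps$. Let $h_\ell$ be the number of hits of either
kind among the cycles $0,\dots,\ell-1$.

A lower hit can amplify the upper block by a factor of order $\kappa^m$, and
an upper hit barely changes the lower block when $\kappa$ is large.
Nevertheless, hits yield a decay rate that does not involve $\kappa$.

\begin{lemma}[Decay from hits]\label{lem:hits}
For every $\ell\ge1$,
\[
 G_\ell\le2\kappa^m(2\sqrt\eps)^{m(h_\ell-1)}G_0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hits}]
Define
\[
 Z_t=\sqrt{2\kappa}\,V_t\ge2V_t,\qquad
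 \Pi_t=\min\bigl\{U_t,\ \max\{(2\eps)^mU_t,\ Z_t\}\bigr\}.
\]
By \eqref{eq:mu}, the multipliers on the lower cluster are at most $1$, and
also at most $\eps+\delta\theta_t\le\max\{2\eps,Z_t^2/U_t^2\}$. Since
$x^m\le\sqrt x$ on $[0,1]$, every cycle satisfies
\begin{equation}\label{eq:monotone}
 \Pi_{t+1}\le U_{t+1}\le\Pi_t\le U_t .
\end{equation}
At a lower hit we also have $U_{t+1}\le(2\eps)^mU_t$.

If cycle $t$ is not an upper hit, then \eqref{eq:mu} gives
$\kappa-\mu_t\le2\delta(1-\theta_t)$ and $\mu_t\ge\delta\theta_t$. The
multipliers on the upper cluster are then at most
$\min\{\kappa,2U_t^2/V_t^2\}$. Hence $V_{t+1}\le\kappa^mV_t$ and
$V_{t+1}\le\sqrt2\,\kappa^{m-1/2}U_t$, so
\begin{equation}\label{eq:rebound}
 Z_{t+1}\le2\kappa^m\min\{U_t,Z_t\}\le2\kappa^m\Pi_t .
\end{equation}
If cycle $t$ is an upper hit, these multipliers are at most
$2\eps/(\kappa-2\eps)\le5\eps/(2\kappa)$. In that case
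$\delta(1-\theta_t)\le2\eps\le\delta/2$, so $U_t\le V_t\le Z_t/2$.

Regard $t=-1$ as a cycle that is not a hit, with $\Pi_{-1}=G_0$ and
$h_{-1}=0$. Then $U_0\le\Pi_{-1}$ and $Z_0\le2\kappa^m\Pi_{-1}$, as in
\eqref{eq:monotone} and \eqref{eq:rebound}. Suppose that cycle $t\ge-1$ is not
an upper hit and that the next $j\ge0$ cycles are upper hits. Then
\begin{equation}\label{eq:run}
 Z_{t+j+1}\le2\kappa^m\Bigl(\frac{5\eps}{2\kappa}\Bigr)^{mj}\Pi_t .
\end{equation}
For $j\ge1$ we also have
$U_{t+j+1}\le U_{t+j}\le(5\eps/2)^{m(j-1)}\Pi_t$. This follows from
\eqref{eq:monotone} when $j=1$, and from $U_{t+j}\le Z_{t+j}/2$ and
\eqref{eq:run} when $j\ge2$. The definition of $\Pi$ now gives
\[
 \Pi_{t+j+1}\le2(5\eps/2)^{mj}\Pi_t\le(4\eps)^{mj}\Pi_t\qquad(j\ge1).
\]
Let $h^+_\ell$ and $h^-_\ell$ count the upper and lower hits before cycle
$\ell$. Applying the last inequality to each run of upper hits, and
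\eqref{eq:monotone} elsewhere, we obtain
$\Pi_\ell\le(4\eps)^{mh_\ell^+}G_0$. Moreover,
$\Pi_\ell\le U_\ell\le(4\eps)^{mh_\ell^-}G_0$. The geometric mean of these
bounds is
\begin{equation}\label{eq:potential}
 \Pi_\ell\le(2\sqrt\eps)^{mh_\ell}G_0 .
\end{equation}

It follows that $U_\ell\le\Pi_{\ell-1}\le(2\sqrt\eps)^{m(h_\ell-1)}G_0$. To
bound $V_\ell$, let $t<\ell$ be the last cycle that is not an upper hit, and
put $j=\ell-1-t$. Then $h_\ell\le h_t+1+j$, so \eqref{eq:run} and
\eqref{eq:potential} give
$V_\ell\le\kappa^m(2\sqrt\eps)^{m(h_\ell-1)}G_0$. Finally,
$G_\ell\le U_\ell+V_\ell$.
\end{proof}

An orbit can avoid hits indefinitely, as the balanced two-eigenvector orbits
do. The main theorem shows that orbits with few hits are rare.

\begin{theorem}[Two-cluster convergence]\label{thm:two}
Assume \eqref{eq:clusters}, let $m\ge2$, and put $\chi=\log(m-\frac12)>0$.
\begin{enumerate}
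\item For Lebesgue-almost every $x_0$,
\begin{equation}\label{eq:rate}
 R(x_0)\le(2\sqrt\eps)^{\chi/\log n}.
\end{equation}
\item Let the start be Gaussian, let $\ell\ge1$, and put
$L=\log\bigl(nm\ell\log(\kappa/\eps)\bigr)$. If $\chi\ell\ge132L^2$, then with
probability at least $1-2e^{-\chi\ell/2}$,
\begin{equation}\label{eq:finite}
 \norm{e_{m\ell}}\le2\kappa^{m+1}(2\sqrt\eps)^{m\ell\chi/(32L)}\norm{e_0}.
\end{equation}
\end{enumerate}
In particular, for a Gaussian start and $0<\tau<1$, the relative error is at
most $\tau$ after $O(\log^2(n\kappa/\tau))$ updates, with probability at least
$1-\tau/(n\kappa)$. The implied constant depends only on $m$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The interval $(1+2\eps,\kappa-2\eps)$ contains no eigenvalue. By
Lemma~\ref{lem:volume}, every point has at most one preimage whose cycle is
not a hit, and fewer than $n$ other preimages. Give weight $1$ to the former
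and weight $1/n$ to each of the latter. The weights sum to at most $2$, so
induction gives $\sum_{F^\ell y=y'}n^{-h_\ell(y)}\le2^\ell$ for every $y'$.
Therefore
\begin{equation}\label{eq:count}
 F^\ell\text{ is at most $2^\ell n^h$-to-one on }\{y:h_\ell(y)\le h\}.
\end{equation}

For the first assertion, take a Gaussian start and fix $0<\gamma<\chi/\log n$
and $D\ge\max\{2,\log\kappa\}$. Let $\mathcal B$ be the cube of
Lemma~\ref{lem:confine}. Equations \eqref{eq:volume}, \eqref{eq:density} and
\eqref{eq:count} give
\[
 \Prob(h_\ell\le\gamma\ell,\ y^\ell\in\mathcal B)
 \le(2n^\gamma/\nu)^\ell\,(nm\ell D)^{5n}.
\]
This is summable in $\ell$ because $2n^\gamma<\nu$. The failure probabilities
in Lemma~\ref{lem:confine} are summable too. By the Borel--Cantelli lemma,
almost surely every sufficiently large $\ell$ satisfies
\begin{equation}\label{eq:alternative}
 G_\ell<e^{-m\ell D}G_0\qquad\text{or}\qquad h_\ell>\gamma\ell .
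\end{equation}
Lemma~\ref{lem:hits} yields $R(x_0)\le\max\{e^{-D},(2\sqrt\eps)^\gamma\}$. Let
$D\to\infty$ and $\gamma\uparrow\chi/\log n$ along sequences. Gaussian and
Lebesgue measure have the same null sets, so \eqref{eq:rate} follows.

For the second assertion, the volume of $\mathcal B$ is too large to be
useful. We replace the cube by a small family of translates of the initial
density. Take $D=\log(\kappa/\eps)>2$ and $N=nm\ell D$, so that $L=\log N>2$.
For an integer $h\ge0$, let $B$ be the set of $y^0$ that satisfy
\eqref{eq:separated} and $h_\ell\le h$. We claim that there is a deterministic
set $\mathcal V\subset\R^n$ with
\begin{equation}\label{eq:net}
 |\mathcal V|\le N^{6h+32L},\qquad
 \min_{v\in\mathcal V}\|F^\ell y-y-v\|_\infty\le\frac1n\quad(y\in B).
\end{equation}
To construct it, write
\[
 F^\ell y-y=2m\sum_{t<\ell}\psi(\mu_t),\qquad
 \psi(\mu)_i=\log|1-\lambda_i/\mu|,
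\]
and treat the hits and the other cycles separately.

The values $\mu\in[1,\kappa]$ allowed by \eqref{eq:separated} form fewer than
$n$ intervals. On each of them, every coordinate of $\psi$ is monotone with
values in $[-2N^3,D]$. The image is therefore an arc of length at most $3nN^3$
in the maximum norm. These arcs and the origin can be covered by at most
$n(3nN^4+1)\le N^6$ balls of radius $1/(2N)$. Summing $h$ centers and
multiplying by $2m$, we obtain at most $N^{6h}$ vectors. One of them
approximates the contribution of the hits to within $m\ell/N\le1/(2n)$.

Now let $\mu\in(1+2\eps,\kappa-2\eps)$. For $\lambda_i=1+\eps\sigma_i$ in the
lower cluster, where $0\le\sigma_i\le1$,
\[
 \psi(\mu)_i=\log\frac{\mu-1}{\mu}
 -\sum_{j\ge1}\frac1j\Bigl(\frac{\eps}{\mu-1}\Bigr)^j\sigma_i^j .
\]
For $\lambda_i=\kappa-\eps\sigma_i$ in the upper cluster, the same formula
holds with $\kappa-\mu$ in place of $\mu-1$. Both constant terms lie in
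$[-D,D]$. On each cluster, the total contribution of the cycles that are not
hits is thus a single series $\sum_{j\ge0}b_j\sigma_i^j$ with
$|b_j|\le N2^{-j}$. Keep its first $K=\lceil\log_2(2N^2)\rceil\le4L$
coefficients, and round them to the nearest multiples of $N^{-2}$. The error
is at most
\[
 2N2^{-K}+\frac{K}{2N^2}\le\frac2N\le\frac1{2n}.
\]
Each rounded coefficient has at most $N^4$ possible values, so the two
clusters together give at most $N^{8K}\le N^{32L}$ vectors. This proves
\eqref{eq:net}.

If $|s-s'|\le1/n$, then \eqref{eq:density} gives
$\varphi(s)\le e^{1/n}\varphi(s'-1/n)$. Let $\mathbf1=(1,\dots,1)$. By
\eqref{eq:net}, every $y\in B$ satisfies
\[
 f(y)\le\Phi(F^\ell y),\qquad\text{where}\quad
 \Phi(y')=e\sum_{v\in\mathcal V}f(y'-v-\mathbf1/n).
\]
The integral of $\Phi$ is $e|\mathcal V|$. From \eqref{eq:volume} and
\eqref{eq:count} we conclude that
\[
 \Prob(y^0\in B)\le e|\mathcal V|\,n^h(2/\nu)^\ell
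 \le\exp\bigl(7hL+33L^2-\chi\ell\bigr).
\]
Choose $h=\lfloor\chi\ell/(28L)\rfloor\le\ell$. The last bound is then at most
$e^{-\chi\ell/2}$, and so is $e^{-N}$. By Lemma~\ref{lem:confine}, with
probability at least $1-2e^{-\chi\ell/2}$ we have either
$G_\ell<\eps^{m\ell}G_0$ or $h_\ell>\chi\ell/(28L)\ge8$. The first case implies
\eqref{eq:finite} because $\chi\le L$. In the second case
$h_\ell-1\ge\chi\ell/(32L)$, and Lemma~\ref{lem:hits} gives \eqref{eq:finite}.

For the final statement, note that \eqref{eq:clusters} remains true with
$\eps=1/5$. Apply the second assertion with this value and with
$\ell=\lceil C\log^2(n\kappa/\tau)\rceil$, where $C=C(m)$ is large.
\end{proof}

\begin{remark}
The map $\lambda\mapsto\lambda(1+\kappa-\lambda)$ sends both intervals in
\eqref{eq:clusters} onto one interval with endpoint ratio
$\hat\kappa=(1+\eps)(1-\eps/\kappa)$. Their Chebyshev factor, which underlies
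the usual bound for conjugate gradients, is
$\bigl((\sqrt{\hat\kappa}-1)/(\sqrt{\hat\kappa}+1)\bigr)^{1/2}$
(cf.~\cite{goujaud}). It lies between $\sqrt\eps/4$ and $\sqrt\eps/2$. By
\eqref{eq:rate}, the asymptotic number of CSD updates per digit exceeds this
benchmark by at most a factor $O(\log n/\log m)$. The factor is bounded when
$m$ is any fixed positive power of $n$.
\end{remark}

\begin{remark}\label{rem:dimension}
The iteration count for Gaussian starts must depend on $n$. Let
$A=P+\kappa Q$ with both ranks equal to $n/2$ and $\kappa=n$, and let $g_0$ be
standard normal. With probability tending to one,
$|\log(U_0/V_0)|\le n^{-1/4}$. Each cycle multiplies this logarithm by
$-\nu$~\cite{liwang}. Hence $\theta_t\ge1/9$ and $\mu_t\ge\kappa/9$ for
$t\le\frac14\log_\nu n$. For fixed $m$, the relative error stays $1-o(1)$
during all these cycles.
\end{remark}

\section{Convergence for Several Clusters}
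\label{sec:several}

With three or more clusters, $\mu_t$ can fall inside an intermediate cluster
that carries almost none of the gradient. Such a cycle may make little
progress, and the cluster contains many spectral gaps. We show that these
cycles do not increase the number of slow inverse branches.

\begin{theorem}[Fewer than $2m$ clusters]\label{thm:several}
Let $2\le d<2m$ and $0<\eps<1$. Suppose that the spectrum of $A$ is covered by
$d$ intervals of the form $[a_j,(1+\eps)a_j]$. Then, for almost every $x_0$,
\[
 R(x_0)\le\kappa\,\eps^{\gamma_d/d},\qquad
 \gamma_d=\frac1{\log(2n)}\log\frac{2m-1}{d-1/2}>0 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:several}]
Fix $\eps'\in(\eps,1)$. Assign each eigenvalue to the leftmost covering
interval that contains it, and slightly enlarge the convex hull of each
nonempty group. This gives a family $\mathcal J$ of at most $d$ disjoint open
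intervals covering the spectrum, each with endpoint ratio at most $1+\eps'$.
Constants $C$ below depend only on $A$, $m$ and $\mathcal J$. For a small
$\zeta\in(0,\frac12)$, call a cycle a \emph{hit on $J\in\mathcal J$} if
$\mu\in J$ and $\sum_{\lambda_i\in J}w_i\ge\zeta$.

We claim that every point has at most $d-1$ preimages that are not hits. Let
$w'$ be the weight vector of the point. The preimage associated with a root
$\mu$ of \eqref{eq:root} has weights proportional to
$W_i(\mu)=w_i'(\lambda_i-\mu)^{-2m}$. Call the root \emph{slow} if this
preimage is not a hit. If a slow root $\mu$ lies in $J$, then
$\sum_{\lambda_i\notin J}W_i(\mu)\le C$. It follows in turn that
\begin{equation}\label{eq:light}
 \sum_{\lambda_i\in J}W_i(\mu)\le C\zeta,\qquad
 \sum_{\lambda_i\in J}w_i'\le C\zeta,\qquad
 \sum_{\lambda_i\in J}W_i(s)\le C\zeta\quad(s\notin J).
\end{equation}
Let $\mu<\tilde\mu$ be slow roots, and suppose that $(\mu,\tilde\mu)$ contains
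no member of $\mathcal J$. Every member that meets this interval then contains
$\mu$ or $\tilde\mu$. Put $S=\{i:\mu<\lambda_i<\tilde\mu\}$. By
\eqref{eq:light}, the sums over $S$ of $w_i'$, $W_i(\mu)$ and $W_i(\tilde\mu)$
are all at most $C\zeta$. Subtracting the two instances of \eqref{eq:root}
gives
\[
 \sum_{i\in S}\bigl(W_i(\mu)(\lambda_i-\mu)
 +W_i(\tilde\mu)(\tilde\mu-\lambda_i)\bigr)
 =\nu\sum_{i\notin S}w_i'\int_\mu^{\tilde\mu}\frac{ds}{(\lambda_i-s)^{2m}}.
\]
The left side is at most $C\zeta(\tilde\mu-\mu)$. The right side is at least
$\kappa^{-2m}(1-C\zeta)(\tilde\mu-\mu)$. Fix $\zeta$ so small that these bounds
are incompatible. Any two slow roots are then separated by a whole member of
$\mathcal J$. This member is neither the first nor the last, since the roots
lie in $(1,\kappa)$. The claim follows.

Let $h_\ell$ now count hits in the new sense, and give each hit the weight
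$1/(2n)$. As in \eqref{eq:count}, the map $F^\ell$ is at most
$(d-\frac12)^\ell(2n)^h$-to-one on $\{h_\ell\le h\}$.
Lemma~\ref{lem:confine} does not use clustering, so the proof of
\eqref{eq:alternative} applies to every $0<\gamma<\gamma_d$.

If $h_\ell>\gamma\ell$, some $J$ is hit more than $\gamma\ell/d$ times before
cycle $\ell$. The multipliers on $J$ are at most $\eps'$ during these hits and
at most $\kappa$ otherwise. At the last of these hits, say in cycle $t$, the
block of $J$ has norm at least $\sqrt\zeta\,G_t$. Hence
\[
 G_\ell\le\kappa^{m(\ell-t)}G_t
 \le\zeta^{-1/2}\kappa^{m\ell}(\eps')^{m(\gamma\ell/d-1)}G_0 .
\]
Thus $R(x_0)\le\max\{e^{-D},\kappa(\eps')^{\gamma/d}\}$ almost everywhere. Let
$D\to\infty$, $\gamma\uparrow\gamma_d$ and $\eps'\downarrow\eps$ along
sequences.
\end{proof}

\begin{remark}
If $A_0$ has fewer than $2m$ distinct eigenvalues, letting $\eps\to0$ recovers
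the $R$-superlinear conclusion of Gu's theorem, though not its doubly
exponential rate. Theorem~\ref{thm:several} adds that this conclusion is
stable. By Weyl's inequality, the essential supremum of the root factor for a
nearby Hessian $A$ is at most a constant times a positive power of
$\norm{A-A_0}$.
\end{remark}

\section{Sharp Asymptotics for a Fixed Initial Ratio}
\label{sec:sharp}

We return to \eqref{eq:clusters}. For two exact eigenvalues, the condition
$U_0\ne V_0$ guarantees fast convergence forever~\cite{liwang}. After a
splitting, it guarantees fast convergence down to a certain power of $\eps$
and no further. The next result is deterministic and does not involve the
dimension.

\begin{proposition}[Sharp guaranteed accuracy]\label{prop:sharp}
Fix $\kappa\ge2$, $m\ge2$ and $r>0$ with $r\ne1$. Put
\[
 \beta=\frac{m(2m-1)}{2m-2},\qquad E=\log(1/\eps).
\]
There is a constant $C=C(\kappa,m,r)$ with the following properties.
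\begin{enumerate}
\item Let $\eps\le1/C$. For every $A$ satisfying \eqref{eq:clusters} and every
start with $U_0/V_0=r$, there is an $\ell\le\log_\nu E+C$ such that
$G_\ell\le E^C\eps^\beta G_0$.
\item There are arbitrarily small $\eps$ for which the orbit with
$A=\operatorname{diag}(1,1+\eps,\kappa)$ and
$g_0=(r/\sqrt2,\,r/\sqrt2,\,1)^{\trans}$ has root factor $\rho$ and satisfies
\[
 G_\ell\ge E^{-C}\eps^\beta\rho^{m\ell}G_0\qquad\text{for all }\ell\ge0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
All constants depend only on $\kappa$, $m$ and $r$. Put $z_t=\log(U_t/V_t)$
and $s_t=|z_t|$, so that $\theta_t/(1-\theta_t)=e^{-2z_t}$. By \eqref{eq:mu},
we have $\mu_t-\lambda=\delta\theta_t+O(\eps)$ on the lower cluster and
$\lambda-\mu_t=\delta(1-\theta_t)+O(\eps)$ on the upper cluster. When
$\eps e^{2s_t}$ is small, this gives a perturbation of the recurrence
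in~\cite{shen,liwang}:
\begin{equation}\label{eq:ladder}
 z_{t+1}=-\nu z_t+O(\eps e^{2s_t}).
\end{equation}
In every cycle, the norm of the smaller block is multiplied by a factor
between $1/C$ and $C$. The norm of the larger block is multiplied by
$e^{-\Lambda_t}$, where
\[
 m\min\{2s_t,E\}-C\le\Lambda_t\le2ms_t+C .
\]
The left inequality follows from \eqref{eq:mu}. For the right one, let
$\bar\lambda$ be the Rayleigh quotient of the larger block. Then
$|\mu_t-\bar\lambda|\ge(\delta-\eps)\min\{\theta_t,1-\theta_t\}$, and Jensen's
inequality gives $e^{-\Lambda_t}\ge|1-\bar\lambda/\mu_t|^m$. In particular,
neither block ever vanishes. Now $s_{t+1}=|\Lambda_t-s_t|+O(1)$ and
$\log(G_t/G_{t+1})=\min\{\Lambda_t,s_t\}+O(1)$. With $p_t=\min\{s_t,mE\}$, we
obtain
\begin{gather}
 \min\{\nu s_t,\ mE-s_t\}-C\le s_{t+1}\le\nu s_t+C,\label{eq:gap}\\
 p_t-C\le\log(G_t/G_{t+1})\le s_t+C.\label{eq:gain}
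\end{gather}
The lower bound in \eqref{eq:gap} also implies
\begin{equation}\label{eq:pair}
 p_t+p_{t+1}\ge m\min\{2s_t,E\}-C .
\end{equation}

To prove the first assertion, let $T$ be the first index with $s_T>E/2$. For
$t<T$, \eqref{eq:gap} gives $s_{t+1}=\nu s_t+O(1)$. Since $s_0>0$,
\eqref{eq:ladder} shows that for small $\eps$ a bounded number of cycles makes
$s_t$ larger than twice this error bound. Growth is geometric from then on.
Therefore $T\le\log_\nu E+C$ and $s_T\le\nu E/2+C<mE$, and summation gives
\begin{equation}\label{eq:initial}
 \sum_{t\le T}p_t=\frac{\nu s_T}{\nu-1}+O(\log E).
\end{equation}
Put $\Delta=\max\{0,mE-\nu s_T\}\le E/2$. By \eqref{eq:gap},
\[
 E/2-C\le s_{T+1}\le\nu s_T+C,\qquad s_{T+2}\ge\Delta-C .
\]
If $s_{T+2}\ge E/2$, use $p_{T+1}\ge\Delta-C$ and \eqref{eq:pair} at $T+2$.
Otherwise use $p_{T+3}\ge\nu s_{T+2}-C$ and \eqref{eq:pair} at $T+1$. In both
cases $p_{T+1}+p_{T+2}+p_{T+3}\ge mE+\Delta-C$. Together with \eqref{eq:gain}
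and \eqref{eq:initial}, this yields
\[
 \log\frac{G_0}{G_{T+4}}
 \ge\frac{mE-\Delta}{\nu-1}+mE+\Delta-O(\log E)
 \ge\beta E-O(\log E).
\]

For the second assertion, take a large integer $j$ for which
$H=(-\nu)^jz_0$ is positive, and let $E$ vary over $[0.9H/m,\ 1.1H/m]$. The
$o(1)$ terms below are uniform on this interval as $j\to\infty$. Let
$\omega_t$ be the squared ratio of the second to the first coordinate of
$g_{mt}$.

We have $H/\nu^2\le0.247E$ and $\nu^j=O(E)$. By induction, $s_t\le E/4$ for
$t\le j-2$, and \eqref{eq:ladder} holds in these cycles with error
$O(\sqrt\eps)$. Thus $z_t=(-\nu)^tz_0+o(1)$ for $t\le j-1$. In cycle $j-1$ the
upper block is the larger one. It has a single eigenvalue, so
$\kappa-\mu_{j-1}=(1-\theta_{j-1})(\delta+O(\eps))$, and
\[
 z_j=-\nu z_{j-1}+O(\eps)=H+o(1).
\]
In each of these $j$ cycles the two lower multipliers have ratio
$1+O(\sqrt\eps)$, so $\omega_j=1+o(1)$. Moreover,
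$\theta_j\le e^{-2z_j}=o(\eps)$. Hence $\mu_j=1+\eps/2+o(\eps)$, and
\[
 z_{j+1}=H-mE+O(1),\qquad \omega_{j+1}=1+o(1).
\]

Every $z_t$ is continuous in $E$. The function $z_{j+1}$ exceeds $1$ at one
end of the parameter interval and is below $-1$ at the other. It therefore
maps some compact subinterval onto $[-1,1]$. By \eqref{eq:ladder} and
$\nu\ge3$, the function $z_{j+2}$ maps a smaller compact subinterval onto
$[-1,1]$, and so on. Choose $E$ in the intersection of these nested intervals.
Then $|z_t|\le1$ for all $t>j$, and $H=mE+O(1)$. By \eqref{eq:gain},
\begin{equation}\label{eq:stall}
 \log\frac{G_0}{G_\ell}\le\frac{\nu H}{\nu-1}+O(j)=\beta E+O(\log E)
 \qquad(\ell\le j+1).
\end{equation}

For $t>j$, the quotient $\mu_t$ stays a fixed distance from both clusters, and
\[
 \omega_{t+1}=\Bigl(1-\frac{\eps}{\mu_t-1}\Bigr)^{2m}\omega_t
 \le(1-\eps/\kappa)\,\omega_t .
\]
Thus $\sum_{t>j}\eps\omega_t=O(1)$. The second coordinate has weight at most
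$\omega_t$, so
\[
 \mu_t=1+(\kappa-1)\theta_t+O(\eps\omega_t),\qquad
 z_{t+1}=-\nu z_t+O(\eps\omega_t).
\]
The sequence $z_t$ is bounded and $\omega_t$ decreases, so solving the last
recurrence backward gives $z_t=O(\eps\omega_t)$. Consequently
$\mu_t=(1+\kappa)/2+O(\eps\omega_t)$ and
$V_{t+1}/V_t=\rho^m(1+O(\eps\omega_t))$. Since $G_t$ and $V_t$ are comparable,
$G_\ell$ is within a constant factor of $\rho^{m(\ell-j-1)}G_{j+1}$ for all
$\ell>j$. Together with \eqref{eq:stall}, this proves the second assertion.
\end{proof}

\begin{remark}
For $m=2$ the exponent is $\beta=3$. The example embeds in any two-spectrum
problem whose lower eigenvalue is multiple. Given $g_0$ with nonzero blocks of
unequal norm, add $\eps uu^{\trans}$ to the Hessian, where $u$ is a unit vector
in the lower eigenspace at angle $\pi/4$ to $Pg_0$. Thus each such gradient
becomes exceptional under arbitrarily small rank-one perturbations. In
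particular, the almost-everywhere qualification in Theorem~\ref{thm:two} cannot
be replaced by a lower bound on the distance from the cone.
\end{remark}

\section{Conclusions}

The speed of cyclic steepest descent on two-spectrum Hessians does not depend
on exact multiplicities. When the eigenvalues split into two narrow clusters,
almost every orbit obeys a rate bound that is independent of the condition
number and improves as a power of the cluster width. Gaussian starts need only
polylogarithmically many updates. A power law also holds for any number of
clusters below $2m$. The explicit classification of initial points is less
stable: its guarantee extends to accuracy $\eps^{\beta}$, up to logarithmic
factors, and can fail beyond that level.

We have not proved a matching lower bound on the almost-everywhere root
factor. Remark~\ref{rem:dimension} shows that an initial delay of order
$\log n$ is unavoidable, but we do not know whether the factor $\log n$ in
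\eqref{eq:rate} can be removed. All results concern exact arithmetic, and the
numerical constants have not been optimized.

\section*{Disclosure of automated assistance}

This paper and its proofs were produced by an AI model, Anthropic's Claude. No
numerical experiments were performed.

\end{document}
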